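# Room for New Hypotheses in Inductive Inference from Independent Trials

Claude

*Autonomous unpublished manuscript*

**Abstract:** Watanabe's model of induction allows a new hypothesis to be admitted at any stage and credited with the data that suggested it. We determine how much a priori weight such hypotheses may receive if they never cease to arrive. The trials are independent and have $n$ outcomes, all of positive probability. The hypotheses are probability vectors, the true law is among them, and the weights are fixed in advance. Let $W_j$ be the weight admitted between trials $2^j$ and $2^{j+1}$. The credibility of the law tends almost surely to one, however the new hypotheses are invented, if and only if $\sum_j W_j[\log(e+1/W_j)]^{(n-1)/2}$ converges. A stricter necessary and sufficient condition decides whether the inductive entropy must also tend to zero. Finally, suppose that the $k$th hypothesis copies the observed frequencies to within $O(1/k)$ and has weight asymptotic to $a(\log\log k)/k$. Then the upper limit of the credibility of the law is almost surely $2/(2+\pi a)$, whatever the law and the number of outcomes.

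## 1. Introduction and general remarks

• *A. Three requirements which may conflict*

Watanabe [1] lists ten requirements for a model of induction, of which three concern us. By Requirement (7), the credibility (posterior probability) of the law should tend to unity. By Requirement (10), the entropy of the credibilities should decline; in the first form of his inverse H-theorem it tends to zero. By Requirement (9), a hypothesis may be added at any stage and is then scored on all past observations.

His verification of (7) and (10) is for a finite list of hypotheses. But (9) has no natural last application, and a hypothesis invented after the data is an unfair competitor. The one which copies the observed frequencies has confirmability unity in his sense, and explains the past at least as well as the law does. Each such rival is eventually defeated, but there is always a younger one. We therefore ask: *exactly when are (7) and (10) compatible with unlimited use of (9)?*

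• *B. Nature of the answer*

We treat independent trials with finitely many outcomes, all possible, and a list containing the law. The a priori weights of the newcomers are fixed in advance. Their content may depend on the past data in any manner.

Theorem 1 is the exact condition on the weights for (7) to hold under every method of invention. Theorem 2 is the exact condition for (7) and (10) together, with (10) understood as convergence of the entropy to zero. Neither assumes that the weights vary regularly or monotonically. The two conditions differ, so that the credibility of the law can tend to one while the entropy is unbounded. Theorem 3 concerns hypotheses which copy the frequencies. It locates the point at which the law, instead of being lost and recovered infinitely often, is lost for good. Section 6 displays all the cases for an urn.

• *C. Relation to earlier work*

For a countable list fixed before the experiment, summable weights suffice for (7), by Doob's theorem [2]. Wenmackers and Romeijn [3] developed an "open-minded" Bayesian inference in which hypotheses are added as one goes. The work closest to ours is that of Sterkenburg and de Heide [4]. They showed that this proposal loses the classical guarantee of merging with the truth, and recovered a version of the guarantee by a forward-looking scheme, in which a hypothesis gains nothing from fitting the data that precede it. Their hypotheses are more general than ours, and their criterion concerns predictions. We keep the scoring on old evidence, ask for credibility unity, and find the boundary between success and failure. We know of no earlier necessary and sufficient condition for this problem.

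For two outcomes and $W_j=\exp[-\psi(2^j)^2/2]$, the series in Theorem 1 is that of the Erdős–Feller–Kolmogorov–Petrowsky test [5]. That test decides whether a random walk crosses a boundary $\sqrt\nu\,\psi(\nu)$, with $\psi$ increasing, infinitely often. Its connection with Bayesian mixtures fixed in advance is known from Robbins and Siegmund [6] and from Sasai, Miyabe and Takemura [7]. Here the mixture itself depends on the data, and we must control its entropy as well as its mass.

Two devices are borrowed. The averaged change of measure in Section 3C is standard in sequential analysis [8]. The passage from large deviations to an almost sure limit in Section 5 follows the usual pattern of functional laws of the iterated logarithm [9].

## 2. Basic concepts for a growing list of hypotheses

• *A. Definitions*

The data $i_1,i_2,\ldots$ are independent, with values in $\{1,\ldots,n\}$, $n\ge2$, and common distribution $\gamma$, called the *law*. We assume throughout that every $\gamma_i>0$, and put $d=n-1$. Among the first $\nu$ data, outcome $i$ occurs $\nu_i$ times, and $\alpha^{(\nu)}$ is the vector of frequencies $\nu_i/\nu$. Logarithms are natural. Differences of probability vectors form a $d$-dimensional Euclidean space under the norm $\|x\|^2=\sum_i x_i^2/\gamma_i$.

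A *hypothesis* is a probability vector $p$. The list initially contains the law, with weight 1. After the $k$th trial a hypothesis $p_k\ne\gamma$ is added with weight $w_k\ge0$. Here $p_k$ is any function of $i_1,\ldots,i_k$, while $w_k$ is a fixed number. We call $(p_k)$ the *rule* and $(w_k)$ the *schedule*. Weight zero means that nothing is added, and repeated hypotheses count as separate entries. The weights need not be normalized, since only their ratios matter.

Put

$$L_\nu(p)=\prod_{\mu=1}^{\nu}\frac{p(i_\mu)}{\gamma_{i_\mu}},\qquad r_k^{(\nu)}=w_kL_\nu(p_k),\qquad R^{(\nu)}=\sum_{k\le\nu}r_k^{(\nu)}. \tag{2.1}$$

Thus $r_k^{(\nu)}$ is the odds on $p_k$ against the law, computed from all the data. With $\eta(x)=-x\log x$, the credibility of the law and the inductive entropy are

$$q^{(\nu)}=\frac1{1+R^{(\nu)}},\qquad U^{(\nu)}=\log(1+R^{(\nu)})+q^{(\nu)}\sum_{k\le\nu}\eta(r_k^{(\nu)}). \tag{2.2}$$

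By the strong law of large numbers, each single $r_k^{(\nu)}$ tends to zero almost surely. Finitely many false hypotheses can therefore be added or removed without affecting any limit statement below. For this reason none has been put on the initial list.

A rule is *fitted* if $\|p_k-\alpha^{(k)}\|\le\kappa/\sqrt k$ always holds, for some constant $\kappa$. It is *closely fitted* if $\|p_k-\alpha^{(k)}\|\le\kappa/k$. Copying the frequencies and using Laplace's rule of succession both give closely fitted rules, provided a proposal is displaced by less than $1/k$ whenever it is already on the list.

The $j$th *octave* and its weight are

$$O_j=\{k:2^j\le k<2^{j+1}\},\qquad W_j=\sum_{k\in O_j}w_k\qquad(j\ge0).$$

Finally, let

$$\lambda(x)=\log(e^d+1/x),\qquad \Phi(x)=x\,\lambda(x)^{d/2},\qquad\Phi(0)=0. \tag{2.3}$$

The constant $e^d$ has no effect on the convergence of our series. It ensures that $x\Phi'(x)/\Phi(x)$ lies between $1/2$ and 1. Hence $\Phi$ is increasing and subadditive, and $\Phi(tx)\le\max(t,\sqrt t)\,\Phi(x)$. Also $e^{-\lambda(x)}\le x\le\Phi(x)$.

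• *B. Some preliminary estimates*

The letters $c,C$ denote positive constants which may change from line to line. Until Section 3C they depend only on $\gamma$. Let $D$ denote relative entropy, and let $\Lambda_\nu=\max_pL_\nu(p)$. Then

$$\Lambda_\nu=e^{\nu D(\alpha^{(\nu)}\|\gamma)},\qquad L_\nu(p)=\Lambda_\nu e^{-\nu D(\alpha^{(\nu)}\|p)},\qquad\Lambda_\nu\le C\Lambda_{\nu-1}. \tag{2.4}$$

Pinsker's inequality and the inequality $D\le\chi^2$ give

$$c\|\alpha-p\|^2\le D(\alpha\|p)\le2\|\alpha-p\|^2, \tag{2.5}$$

the upper bound holding when every $p(i)\ge\gamma_i/2$. If $\alpha^{(\nu)}$ and $p$ are within a small distance $\epsilon$ of $\gamma$, Taylor's formula gives

$$\log L_\nu(p)=\frac\nu2\|\alpha^{(\nu)}-\gamma\|^2-\frac\nu2\|\alpha^{(\nu)}-p\|^2+O(\nu\epsilon^3). \tag{2.6}$$

**Lemma 1.** *Let $u_k\ge0$ be a function of the first $k$ data. Put $Q_\nu=\sum_{k\le\nu}u_kL_\nu(p_k)$ and $M=\sum_kE[u_kL_k(p_k)]$. Then $P(\sup_\nu Q_\nu>x)\le M/x$. If $M<\infty$, then $Q_\nu\to0$ almost surely.*

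*Proof.* The $k$th term is a martingale from stage $k$ on. Hence $Q_\nu$ is a non-negative submartingale with $EQ_\nu\le M$, and Doob's inequality gives the bound. For the last assertion, apply the bound to the terms with $k>k_0$ and let $k_0\to\infty$. The terms with $k\le k_0$ tend to zero separately. ∎

**Lemma 2.** *The quantity $\Lambda_\nu(\rho)=\max\{L_\nu(p):\|p-\gamma\|\le\rho\}$ is a submartingale in $\nu$, and $E\Lambda_\nu(\rho)\le C(1+\nu\rho^2)^{d/2}$.*

*Proof.* It is a maximum of martingales, hence a submartingale. Fix a small $\rho_0>0$. For $\rho>\rho_0$, use the known bound $E\Lambda_\nu\le C\nu^{d/2}$ on the sum of the maximized likelihoods of all sequences of length $\nu$ [10].

For $\rho\le\rho_0$, write $p(i)=\gamma_i\exp[\theta_i-\varphi(\theta)]$, with $\theta\in\mathbb R^d$ and $\theta_n=0$. The hypotheses concerned have $|\theta|\le C\rho$, and $\log L_\nu=\sum_i\nu_i\theta_i-\nu\varphi(\theta)$. The Hessian of $\varphi$ is the covariance matrix of an indicator vector, so it has norm at most 1.

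Cover the ball $|\theta|\le C\rho$ by at most $C(1+\nu\rho^2)^{d/2}$ cubes of side $\nu^{-1/2}$. Each $\theta$ is a weighted average of the vertices of its cube. The same average of the values of $\varphi$ exceeds $\varphi(\theta)$ by at most $d/(2\nu)$. Therefore $\Lambda_\nu(\rho)$ is at most $e^{d/2}$ times the sum of $L_\nu$ over all vertices. Each term of this sum has expectation 1. ∎

**Lemma 3.** *There is a constant $K$ such that, for each $J\ge0$ and $t\ge1$, the following holds outside an event of probability at most $2ne^{-t}$. With $\rho^2=Kt2^{-J}$,*

$$L_\nu(p)\le e^{-t}\quad\text{whenever }\nu\in O_J\text{ and }\|p-\gamma\|>\rho.$$

*In particular $\Lambda_\nu=\Lambda_\nu(\rho)$ throughout $O_J$.*

*Proof.* By Hoeffding's maximal inequality [11], outside an event of the stated probability, $|\nu_i-\nu\gamma_i|^2\le t2^J$ for all $i$ and all $\nu\le2^{J+1}$. Then $\|\alpha^{(\nu)}-\gamma\|^2\le Ct2^{-J}$ on $O_J$. If $K\ge4C$ and $\|p-\gamma\|>\rho$, it follows that $\|\alpha^{(\nu)}-p\|\ge\rho/2$. By (2.4) and (2.5),

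$$\log L_\nu(p)\le\nu(2C-cK/4)\,t2^{-J}\le-t$$

for $K$ large enough. The last assertion holds because $L_\nu(\gamma)=1$. ∎

## 3. Credibility of the law

• *A. Statement of theorem*

**Theorem 1.** (a) *For every rule and every $x>0$,*

$$P\Big(\sup_\nu R^{(\nu)}>x\Big)\le C\sum_j\Phi(W_j/x), \tag{3.1}$$

*where $C$ depends only on $\gamma$. If $\sum_j\Phi(W_j)<\infty$, then $q^{(\nu)}\to1$ almost surely under every rule.*

(b) *If $\sum_j\Phi(W_j)=\infty$, then $\liminf q^{(\nu)}=0$ almost surely under every fitted rule.*

Thus no ingenuity in devising rivals, even with knowledge of $\gamma$, can defeat a schedule which withstands the mere copying of frequencies. For hypotheses fixed in advance, Lemma 1 gives the bound $\sum_jW_j/x$ in (3.1). The logarithmic factor in $\Phi$ is the price of looking at the data first.

• *B. Proof in the convergent case*

Dividing the weights by $x$, we may take $x=1$. For each $j$ with $W_j>0$, apply Lemma 3 with $J=j$ and $t=\lambda(W_j)$, and call the radius $\rho_j$. For $k\in O_j$, let $u_k=w_k$ if $\Lambda_k=\Lambda_k(\rho_j)$, and let $u_k=0$ otherwise. Outside an event of probability at most $2n\sum_jW_j$, all the $u_k$ equal the $w_k$. By Lemma 2,

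$$\sum_{k\in O_j}E[u_kL_k(p_k)]\le\sum_{k\in O_j}E[w_k\Lambda_k(\rho_j)]\le W_j\,E\Lambda_{2^{j+1}}(\rho_j)\le C\Phi(W_j). \tag{3.2}$$

Lemma 1 now gives (3.1). If the series converges, apply (3.1) to the octaves $j\ge j_0$ alone and let $j_0\to\infty$. This shows that $\limsup R^{(\nu)}\le x$ almost surely for every $x>0$, and proves (a).

• *C. Proof in the divergent case*

Part (b) follows from a more precise statement, which will be needed again for the entropy.

**Lemma 4.** *For $\nu\in O_{j+1}$ put $Y_\nu=\sum_{k\in O_j}w_kL_\nu(p_k)$. If $\sum_j\Phi(W_j)=\infty$ and the rule is fitted, then $\limsup Y_\nu=\infty$ almost surely.*

*Proof.* We first simplify the schedule, noting that lowering the weights lowers $Y_\nu$. If $W_j$ does not tend to zero, choose infinitely many octaves of weight at least some $\epsilon>0$, scale the $s$th of them down to $\epsilon/s$, and empty the others. Next, empty every octave with $W_j<(j+1)^{-2}$. The series still diverges, and now $W_j\to0$.

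Call $j$ a *record* if $W_j>0$ and $4^{j'}W_{j'}\le4^jW_j$ for all $j'\le j$. For any $j$ with $W_j>0$ there is a record $j'\le j$ with $W_j\le4^{j'-j}W_{j'}$, and then $\Phi(W_j)\le2^{j'-j}\Phi(W_{j'})$. Hence the series diverges over the records alone.

Suppose the lemma false. Then for some $x\ge1$, the first stage $\tau$ at which $Y_\nu>x$ satisfies $P(\tau=\infty)=\delta>0$. We shall show that

$$P(\tau\in O_{j+1})\ge c\,\Phi(W_j)\quad\text{for all large records }j, \tag{3.3}$$

with $c$ independent of $j$. This is impossible, because the events are disjoint.

Take a large record $j$, and put

$$m=2^j,\qquad\lambda=\log(1/W_j),\qquad m_0=\lfloor m\lambda^{-3/2}\rfloor.$$

Then $\lambda\to\infty$ with $j$, and $\lambda\le2\log(j+1)$. Consider the shell of hypotheses

$$\Omega=\{p:\ 0.6\lambda\le m\|p-\gamma\|^2\le0.8\lambda\}.$$

Let $P_p$ denote probability when the data are drawn from $p$, the functions $L_\nu,\Lambda_\nu,Y_\nu,\tau$ being unchanged. The following estimates are uniform in $p\in\Omega$.

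The relative entropy of $P_p$ with respect to $P$ on the first $m_0$ data is at most $2\lambda^{-1/2}$. By Pinsker's inequality, $P_p(\tau>m_0)\ge3\delta/4$ for large $j$.

Kolmogorov's inequality gives $P_p(\max_{\nu\le T}\|\nu(\alpha^{(\nu)}-p)\|^2>z)\le CT/z$. Apply this on each range $T/2<\nu\le T$, where $T=4m2^{-h}$ and $z=\Gamma2^{h/2}T/2$, and sum over $h=0,\ldots,j+2$. We find that

$$\nu\|\alpha^{(\nu)}-p\|^2\le\Gamma(4m/\nu)^{1/2}\quad\text{for all }1\le\nu\le4m \tag{3.4}$$

with $P_p$-probability at least $1-C/\Gamma$. Fix $\Gamma$ so that $C/\Gamma\le\delta/4$. The event $G_p$ that (3.4) holds and $\tau>m_0$ then has $P_p(G_p)\ge\delta/2$.

On $G_p$ we have $\nu\|\alpha^{(\nu)}-p\|^2\le2\Gamma\lambda^{3/4}$ for $m_0<\nu\le4m$. Hence (2.6) gives $\log\Lambda_\nu=\frac\nu2\|p-\gamma\|^2+o(\lambda)$ in this range. In particular,

$$\Lambda_\nu\le e^{0.9\lambda}\quad(m_0<\nu\le2m),\qquad\Lambda_{4m-1}\ge e^{1.1\lambda}. \tag{3.5}$$

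If $m_0<\nu<2m$ and $\nu\in O_{j'+1}$, then $2^{j-j'}<4\lambda^{3/2}$. Since $j$ is a record,

$$Y_\nu\le W_{j'}\Lambda_\nu\le16\lambda^3e^{-0.1\lambda}<x.$$

Thus $\tau\ge2m$ on $G_p$.

If instead $k\in O_j$ and $\nu\in O_{j+1}$, then (3.4) and the fitting condition give $\|\alpha^{(\nu)}-p_k\|\le(2\sqrt{2\Gamma}+\kappa)/\sqrt m$, and $p_k$ is close to $\gamma$. By (2.4) and (2.5), there is a constant $\Gamma'\ge1$, independent of $j$ and $p$, such that on $G_p$

$$Y_\nu\ge W_j\Lambda_\nu/\Gamma'\qquad(\nu\in O_{j+1}). \tag{3.6}$$

Let $\sigma$ be the first $\nu\ge2m$ at which $\Lambda_\nu>\Gamma'x/W_j$. By (3.5) and (3.6), $G_p$ is contained in

$$G=\{2m<\sigma<4m,\ \ 2m\le\tau\le\sigma\}.$$

This event does not depend on $p$, and it is decided by the data up to stage $\sigma$. On it, $\Lambda_\sigma\le C\Gamma'x/W_j$ by (2.4). Also, (2.4) and the lower bound in (2.5) give $\int L_\sigma(p)\,dp\le C\sigma^{-d/2}\Lambda_\sigma$. Consequently

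$$\frac\delta2\operatorname{vol}\Omega\le\int_\Omega P_p(G)\,dp=E\Big[1_G\int_\Omega L_\sigma(p)\,dp\Big]\le Cm^{-d/2}\,\frac{\Gamma'x}{W_j}\,P(G).$$

Since $\operatorname{vol}\Omega=c(\lambda/m)^{d/2}$, we obtain $P(G)\ge cW_j\lambda^{d/2}$. As $G$ implies $\tau\in O_{j+1}$, this proves (3.3). ∎

• *D. Example: weights assigned by order of arrival*

Suppose that the $s$th new hypothesis is to receive a weight $\omega_s>0$. If its date is fixed beforehand, then $q^{(\nu)}\to1$ almost surely for all choices of dates and all rules exactly when $\sum_s\Phi(\omega_s)<\infty$. Sufficiency follows from the subadditivity of $\Phi$, and necessity from the choice of dates $2^s$. For three outcomes this says that *an a priori distribution can safely have its hypotheses filled in afterwards, at arbitrary fixed dates, if and only if its entropy is finite.*

If the dates may be chosen from the data, no sequence $\omega_s$ is safe. Since $\limsup\Lambda_\nu=\infty$ by the law of the iterated logarithm, one can wait until $\Lambda_\nu>1+s/\omega_s$ and then propose $\alpha^{(\nu)}$. This is the familiar sampling to a foregone conclusion [12]. It can be prevented by a budget for each octave. Indeed (3.2), and with it Theorem 1(a), remains valid when $w_k$ depends on the first $k$ data, provided $\sum_{k\in O_j}w_k$ never exceeds a fixed number $W_j$.

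## 4. Inverse H-theorem for a growing list

• *A. Statement of theorem*

Theorem 1 involves only the total weight of an octave. The entropy depends also on how finely this weight is divided. For $k\in O_j$ put

$$v_k=w_k\log\frac{eW_j}{w_k},\qquad V_j=\sum_{k\in O_j}v_k, \tag{4.1}$$

with $v_k=0$ when $w_k=0$. Thus $V_j/W_j$ is one plus the entropy of the relative weights within the octave.

**Theorem 2.** *In order that $q^{(\nu)}\to1$ and $U^{(\nu)}\to0$ almost surely under every rule, it is necessary and sufficient that*

$$\sum_j\Phi(V_j)<\infty\qquad\text{and}\qquad\sum_kw_k|\log w_k|<\infty. \tag{4.2}$$

*Moreover, if $\sum_j\Phi(W_j)<\infty$ but $\sum_j\Phi(V_j)=\infty$, then under every fitted rule, almost surely, $q^{(\nu)}\to1$ and $\limsup U^{(\nu)}=\infty$.*

For $n\ge3$ the second condition in (4.2) follows from the first, because then $\sum_{k\in O_j}\eta(w_k)\le V_j+W_j\lambda(W_j)\le2\Phi(V_j)$.

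• *B. Proof of sufficiency*

Theorem 1(a), applied to the schedule $(v_k)$, gives

$$\sum_{k\le\nu}v_kL_\nu(p_k)\to0 \tag{4.3}$$

almost surely. Since $v_k\ge w_k$, also $R^{(\nu)}\to0$. By (2.2), it remains to prove that $\limsup\sum_k\eta(r_k^{(\nu)})\le0$. For $k\in O_j$, call $p_k$ *near* if $\|p_k-\gamma\|^2\le2^{-j}$, and *far* otherwise.

For the near hypotheses we use $\eta(r)\le r|\log w|+w$, which follows from $r\log(w/r)\le w-r$. By Lemma 2, the expectation of $L_k(p_k)$ over the event that $p_k$ is near is bounded by a constant. Lemma 1 and the second condition in (4.2) therefore give

$$\sum_{k\le\nu,\ \text{near}}|\log w_k|\,r_k^{(\nu)}\to0.$$

Since the first $k_0$ terms $\eta(r_k^{(\nu)})$ tend to zero, the upper limit of the near contribution is at most $\sum_{k>k_0}w_k$. This is arbitrarily small.

Now let $F_j^{(\nu)}$ be the sum of $r_k^{(\nu)}$ over the far hypotheses with $k\in O_j$ and $k\le\nu$. The log-sum inequality, with sums over these same $k$, gives

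$$\sum_k\eta(r_k^{(\nu)})\le\eta(F_j^{(\nu)})+\sum_kr_k^{(\nu)}\log\frac{W_j}{w_k}.$$

The last term, summed over $j$, tends to zero by (4.3). To treat $\sum_j\eta(F_j^{(\nu)})$, we show that the far hypotheses of an octave fade geometrically in the later octaves. Fix $0<\epsilon<1$. We claim that, when $0<W_j\le\epsilon/2$,

$$P\big(F_j^{(\nu)}>\epsilon2^{-h/4}\text{ for some }h\ge0\text{ and }\nu\in O_{j+h}\big)\le C\Phi(W_j)/\epsilon. \tag{4.4}$$

For a given $h$, apply Lemma 3 with $J=j+h$ and $t=\lambda(W_j)+h$, so that $\rho^2=Kt2^{-j-h}$. Outside an event of probability at most $2nW_je^{-h}$, the hypotheses farther than $\rho$ from $\gamma$ contribute at most $W_je^{-h}\le\frac\epsilon22^{-h/4}$ throughout $O_{j+h}$.

Far hypotheses within distance $\rho$ can exist only if $2^j\rho^2>1$. In that case $1+k\rho^2\le3Kt2^{-h}$ for $k\in O_j$. By Lemmas 1 and 2, the probability that their total odds ever exceed $\frac\epsilon22^{-h/4}$ is at most

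$$C\epsilon^{-1}2^{h/4}W_j(t2^{-h})^{d/2}\le C\epsilon^{-1}\Phi(W_j)(1+h)^{d/2}2^{-h/4}.$$

Summation over $h$ proves (4.4).

By the Borel–Cantelli lemma, the event in (4.4) occurs for only finitely many $j$. Any finite set of octaves contributes nothing in the limit. Since $\eta(x)\le\sqrt x$, we obtain

$$\limsup_\nu\sum_j\eta(F_j^{(\nu)})\le\sum_{h\ge0}\sqrt\epsilon\,2^{-h/8}.$$

Letting $\epsilon\to0$ along a sequence completes the proof of sufficiency.

• *C. Proof of necessity*

By Theorem 1(b) we may assume $\sum_j\Phi(W_j)<\infty$. Then $R^{(\nu)}\to0$ under every rule, so that all the terms $\eta(r_k^{(\nu)})$ are non-negative for large $\nu$.

Suppose first that $\sum_j\Phi(V_j)=\infty$, and let the rule be fitted. For $W_j>0$, use Lemma 3 with $J=j+1$ and $t=\lambda(W_j)$, followed by Lemma 2 and Doob's inequality. This gives

$$P\Big(\max_{\nu\in O_{j+1}}\Lambda_\nu>\frac1{eW_j}\Big)\le C\Phi(W_j).$$

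Hence, almost surely, for all large $j$ we have $r_k^{(\nu)}\le w_k/(eW_j)$ whenever $k\in O_j$ and $\nu\in O_{j+1}$. For these indices, $\eta(r_k^{(\nu)})\ge v_kL_\nu(p_k)$. Lemma 4, applied to the schedule $(v_k)$, now gives $\limsup U^{(\nu)}=\infty$.

Suppose instead that $\sum_kw_k|\log w_k|=\infty$. Choose $k_1<k_2<\cdots$ so that $w_k\le1/(2e)$ for $k>k_1$ and

$$\sum_{k_s<k\le k_{s+1}}\eta(w_k)\ge s.$$

For $k$ in the $s$th range, take fixed hypotheses $p_k\ne\gamma$ so close to $\gamma$ that $1/2\le L_{k_{s+1}}(p_k)\le2$ for all possible data. At stage $\nu=k_{s+1}$ they have $\eta(r_k^{(\nu)})\ge\eta(w_k)/2$. Again $\limsup U^{(\nu)}=\infty$, and Theorem 2 is proved. ∎

## 5. Recovery versus permanent loss of the law

• *A. Statement of theorem*

When the series of Theorem 1 diverges, fitted hypotheses overthrow the law infinitely often. The law may nevertheless recover between its defeats.

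**Theorem 3.** *Let the rule be closely fitted, and suppose that $kw_k/\log\log k\to a$, where $0\le a\le\infty$. Then, almost surely,*

$$\limsup_{\nu\to\infty}q^{(\nu)}=\frac2{2+\pi a}. \tag{5.1}$$

Since $R^{(\nu)}$ increases with the weights, the cases $a=0$ and $a=\infty$ follow from the others by comparison. We therefore take $0<a<\infty$ and prove that $\liminf R^{(\nu)}=\pi a/2$. The recoveries constructed below occur when the frequencies return to $\gamma$ so abruptly that few rivals have been planted along the way.

• *B. Reduction to Brownian motion*

For large $\nu$ put $\ell=\log\log\nu$, $k_*=\lfloor\nu/(\log\nu)^{10}\rfloor$ and $N=\nu/k_*$. We first show that the hypotheses with $k\le k_*$ contribute $o(1)$ to $R^{(\nu)}$.

Call $k\ge3$ *exceptional* if $\|p_k-\gamma\|\le k^{-1/2}(\log k)^{-2}$. For such $k$, the same bound holds for $\|\alpha^{(k)}-\gamma\|$ up to a constant factor. Hence $\Lambda_k\le C$, and the count of the first outcome lies in a fixed interval of length $C\sqrt k/(\log k)^2$. Each value of this count has probability at most $C/\sqrt k$, so $k$ is exceptional with probability at most $C/(\log k)^2$. Since $\sum w_k/(\log k)^2<\infty$, Lemma 1 shows that the total odds of the exceptional hypotheses tend to zero.

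The other hypotheses with $3\le k\le k_*$ have $\nu\|p_k-\gamma\|^2\ge(\log\nu)^6$. By Lemma 3 with $t=J^2$ and the Borel–Cantelli lemma, they all have $L_\nu(p_k)\le e^{-J^2}$ for $\nu\in O_J$ and large $J$. Their total weight is $O(J\log J)$, so they too are negligible.

For $k>k_*$ we use Einmahl's theorem [13]: partial sums of independent, identically distributed, centered vectors with identity covariance and finite fourth moment can be realized together with a standard Brownian motion $Z$, so that the $k$th sum is $Z(k)+O(k^{1/4})$ almost surely. This applies to $k(\alpha^{(k)}-\gamma)$, whose steps have identity covariance in our norm.

The process $X(z)=zZ(1/z)$ is again a standard Brownian motion. The oscillation of $Z$ on $[k-1,k]$ is almost surely $O(\sqrt{\log k})$. Hence both $\alpha^{(k)}-\gamma$ and $p_k-\gamma$ equal

$$X(1/t)+O(k^{-3/4})\qquad(k-1\le t\le k).$$

For $k_*<k\le\nu$, these vectors are $O(\nu^{-0.49})$ by the law of the iterated logarithm, and the errors are $O(\nu^{-0.74})$. Define

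$$\xi_\nu=\sqrt\nu\,X(1/\nu),\qquad B_\nu(u)=\sqrt\nu\,\big[X((1+u)/\nu)-X(1/\nu)\big].$$

For every real $\nu>0$, $B_\nu$ is a standard Brownian motion. With $t=\nu/(1+u)$ in $[k-1,k]$, formula (2.6) gives

$$\log L_\nu(p_k)=\tfrac12\|\xi_\nu\|^2-\tfrac12\|B_\nu(u)\|^2+o(1),$$

uniformly for $k_*<k\le\nu$. In the same range, $w_k=(a+o(1))\,\ell\int_{k-1}^kdt/t$. Therefore, almost surely,

$$R^{(\nu)}=(a+o(1))\,e^{\|\xi_\nu\|^2/2}\,\ell I_\nu+o(1),\qquad I_\nu=\int_0^{N-1}e^{-\|B_\nu(u)\|^2/2}\frac{du}{1+u}. \tag{5.2}$$

• *C. Lower bound for the odds*

Fix $0<g<\pi/2$ and a large $M$. For a continuous path $y$ starting at the origin, put $\Psi(y)=\int_0^Me^{-\|y(v)\|^2/2}dv$. If $\Psi(y)\le g$, the path must reach the distance $r=\sqrt{2\log(M/g)}$. If it is also absolutely continuous, the Schwarz inequality gives

$$\int_0^re^{-z^2/4}dz\le\int_0^Me^{-\|y\|^2/4}\|\dot y\|\,dv\le\Big(g\int_0^M\|\dot y\|^2dv\Big)^{1/2}.$$

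The left side tends to $\sqrt\pi$ as $M\to\infty$. We may thus fix $M$ and $0<\theta<1/2$ so that all such paths have energy $\frac12\int\|\dot y\|^2\ge1+3\theta$.

Schilder's theorem [14] states that $\ell^{-1/2}$ times a Brownian motion on $[0,M]$ lies in a given closed set with probability at most $\exp[-(\mathcal E-o(1))\ell]$, where $\mathcal E$ is the infimum of the energy on that set. The path $y_\nu(v)=B_\nu(v/\ell)$ has this distribution. Hence, for large $\nu$,

$$P(\Psi(y_\nu)\le g)\le e^{-(1+2\theta)\ell}.$$

Along $\nu(s)=\exp(s^{1-\theta})$ these probabilities are summable, because $(1+2\theta)(1-\theta)>1$. Thus $\Psi(y_{\nu(s)})>g$ for all large $s$, almost surely.

Now let $\nu(s)\le\nu\le\nu(s+1)$, and put $\zeta=\nu(s)/\nu=1-O(s^{-\theta})$. In terms of the standard Brownian motion $X_s(z)=\sqrt{\nu(s)}\,X(z/\nu(s))$, we have

$$B_\nu(u)=\zeta^{-1/2}\big[X_s(\zeta(1+u))-X_s(\zeta)\big].$$

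The Hölder norm of exponent $1/3$ of $X_s$ on $[0,2]$ has finite moments of all orders. By the Borel–Cantelli lemma it is eventually at most $s^{\theta/6}$. It follows that

$$\sup_{0\le u\le1}\|B_\nu(u)-B_{\nu(s)}(u)\|=O(s^{-\theta/6}).$$

The function $e^{-\|y\|^2/2}$ is Lipschitz in $y$. Restricting $I_\nu$ to $u\le M/\log\log\nu(s)$, we therefore get $\ell I_\nu\ge\Psi(y_{\nu(s)})-o(1)$. By (5.2), $\liminf R^{(\nu)}\ge ag$. Letting $g\uparrow\pi/2$ gives the lower bound.

• *D. Upper bound for the odds*

**Lemma 5.** *For a standard Brownian motion $B$ in $d$ dimensions, let $I(B)=\int_0^\infty e^{-\|B(u)\|^2/2}(1+u)^{-1}du$. For each $\delta>0$ and all sufficiently small $\epsilon>0$,*

$$P(I(B)\le\epsilon)\ge\exp[-(\pi/2+2\delta)/\epsilon].$$

*Proof.* Let $x(v)$ solve

$$\dot x=\sqrt\pi\,e^{-x^2/4}+\delta(1+x)^{-3/2},\qquad x(0)=0.$$

Then $(1+x(v))^{5/2}\ge1+5\delta v/2$. Taking $x$ as the variable of integration, we find

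$$\int_0^\infty\dot x^2dv=\pi+2\delta,\qquad\mu:=\int_0^\infty e^{-x^2/2}dv<1.$$

Let $f(u)$ be $x(u/\epsilon)$ times a fixed unit vector. A Gaussian integration gives

$$\frac1\epsilon\,E\,I(B+f)=\int_0^\infty(1+\epsilon v)^{-1-d/2}\exp\Big[-\frac{x(v)^2}{2(1+\epsilon v)}\Big]dv.$$

As $\epsilon\to0$, the part $v\le1/\epsilon$ tends to $\mu$, the integrand being dominated by $e^{-x(v)^2/4}$. The part $1/\epsilon\le v\le\epsilon^{-4}$ is at most $\epsilon^{-4}\exp(-c\epsilon^{-1/5})$, by the growth of $x$. The remaining part is at most $2\sqrt\epsilon$. By Markov's inequality, $P(I(B+f)\le\epsilon)\ge(1-\mu)/2$ for small $\epsilon$.

The Cameron–Martin formula gives

$$P(I(B)\le\epsilon)=e^{-(\pi/2+\delta)/\epsilon}\;E\Big[1_{\{I(B+f)\le\epsilon\}}\exp\Big(-\int\dot f\cdot dB\Big)\Big].$$

The stochastic integral is a centered Gaussian of variance $(\pi+2\delta)/\epsilon$. For suitable $C$ it exceeds $C/\sqrt\epsilon$ with probability at most $(1-\mu)/4$. The last expectation is therefore at least $\frac14(1-\mu)e^{-C/\sqrt\epsilon}$, which proves the lemma. ∎

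Fix $g>\pi/2$, and choose $\delta,\theta>0$ so small that $(1+\theta)(\pi/2+2\delta)<g$. This time consider the stages $\nu=\nu(s)=\lceil\exp(s^{1+\theta})\rceil$, with their values of $\ell$ and $N$. Put

$$\xi'_s=\sqrt\nu\,\big[X(1/\nu)-X(1/(N\nu))\big],\qquad A_s=\{\|\xi'_s\|\le\delta,\ \ \ell I_\nu\le g\}.$$

The two conditions in $A_s$ are independent. Since $\ell=(1+\theta)\log s+o(1)$, Lemma 5 gives $P(A_s)\ge c/s$ for large $s$.

The event $A_s$ depends only on the increments of $X$ within $[1/(N\nu),N/\nu]$. These intervals are eventually disjoint, because $N$ grows as a power of $s$, whereas $\nu(s+1)/\nu(s)\ge\exp(s^\theta)$ for large $s$. Hence infinitely many $A_s$ occur, almost surely.

Also $\xi_\nu-\xi'_s\to0$ almost surely, since its mean square $d/N$ is summable in $s$. By (5.2), $\liminf R^{(\nu)}\le age^{\delta^2/2}$. Letting $\delta\to0$ and then $g\downarrow\pi/2$ completes the proof of Theorem 3. ∎

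## 6. Urn problem with unending invention

• *A. The five cases*

Balls of $n\ge2$ colors, all present, are drawn with replacement from an urn whose true composition is on the list. After each drawing, a closely fitted hypothesis is admitted with weight

$$w_k=\frac1{k(\log k)^b(\log\log k)^\beta}\qquad(k\ge3).$$

Then $W_j$ is of the order $j^{-b}(\log j)^{-\beta}$. Both $V_j$ and $\sum_{k\in O_j}w_k|\log w_k|$ are of the order $jW_j$. Put $\beta_*=(n+1)/2$, and order the pairs $(b,\beta)$ lexicographically. Theorems 1, 2 and 3 give the following almost sure behavior.

| Range of exponents | Behavior |
|---|---|
| $(b,\beta)>(2,\beta_*)$ | $q^{(\nu)}\to1$ and $U^{(\nu)}\to0$ |
| $(1,\beta_*)<(b,\beta)\le(2,\beta_*)$ | $q^{(\nu)}\to1$ and $\limsup U^{(\nu)}=\infty$ |
| $(0,-1)<(b,\beta)\le(1,\beta_*)$ | $\liminf q^{(\nu)}=0$ and $\limsup q^{(\nu)}=1$ |
| $(b,\beta)=(0,-1)$ | $\liminf q^{(\nu)}=0$ and $\limsup q^{(\nu)}=2/(2+\pi)$ |
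| $(b,\beta)<(0,-1)$ | $q^{(\nu)}\to0$ |

• *B. Summary*

For independent trials with finitely many outcomes, all possible, Requirements (7), (9) and (10) can be met together without giving up the old evidence. The schedule $w_k=1/[k(\log k)^3]$ does so for every such law and every rule of invention. It is not enough, however, that the weights can be normalized to an a priori distribution. With black and white balls, the schedule $b=1$, $\beta=3/2$ is summable, and yet fitted hypotheses overthrow the law infinitely often. If a closely fitted hypothesis is admitted after every drawing on equal terms with the law, the credibility of the law tends to zero.

## References and Footnotes

1. S. Watanabe, "Information-theoretical aspects of inductive and deductive inference," *IBM Journal of Research and Development*, **4**, 208 (1960). The requirements are in Section 1B. The form of the inverse H-theorem used here is his Eq. (6.2); monotonic decrease is not considered in the present paper.
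2. J. L. Doob, "Application of the theory of martingales," in *Le Calcul des Probabilités et ses Applications*, CNRS, Paris, 1949, p. 23.
3. S. Wenmackers and J.-W. Romeijn, "New theory about old evidence," *Synthese*, **193**, 1225 (2016).
4. T. F. Sterkenburg and R. de Heide, "On the truth-convergence of open-minded Bayesianism," *Review of Symbolic Logic*, **15**, 64 (2022).
5. P. Erdős, *Annals of Mathematics*, **43**, 419 (1942); W. Feller, *Transactions of the American Mathematical Society*, **54**, 373 (1943).
6. H. Robbins and D. Siegmund, *Annals of Mathematical Statistics*, **41**, 1410 (1970).
7. T. Sasai, K. Miyabe and A. Takemura, "Erdős–Feller–Kolmogorov–Petrowsky law of the iterated logarithm for self-normalized martingales: a game-theoretic approach," arXiv:1504.06398.
8. See T. L. Lai and D. Siegmund, *Annals of Statistics*, **5**, 946 (1977).
9. The first such law is due to V. Strassen, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **3**, 211 (1964).
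10. Yu. M. Shtarkov, *Problems of Information Transmission*, **23**, 175 (1987). See also R. E. Krichevsky and V. K. Trofimov, *IEEE Transactions on Information Theory*, **27**, 199 (1981).
11. W. Hoeffding, *Journal of the American Statistical Association*, **58**, 13 (1963). We use the form $P(\max_{\nu\le T}|\nu_i-\nu\gamma_i|\ge z)\le2e^{-2z^2/T}$.
12. F. J. Anscombe, *Biometrics*, **10**, 89 (1954).
13. U. Einmahl, "Extensions of results of Komlós, Major, and Tusnády to the multivariate case," *Journal of Multivariate Analysis*, **28**, 20 (1989).
14. See A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, New York, 1998, Section 5.2.
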